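\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\convd{\stackrel{\mathcal D}{\rightarrow}}
\def\convp{\stackrel{P}{\rightarrow}}
\def\lp{\lessapprox}
\def\av{\mathop{\rm av}\nolimits}
\def\var{\mathop{\rm Var}\nolimits}

\begin{document}

\title{Efficiency of Maximum Likelihood and Kernel Density Estimation for Multivariate Current Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the nonparametric maximum likelihood estimator for multivariate current status data is $\sqrt n$-consistent, asymptotically normal and efficient for smooth linear functionals, in every dimension $d$. Its kernel smoothed version has the same leading stochastic term as the optimal combination of the $2^d$ inversion estimators, although it uses neither the weights nor the density of the observation times. The equivalence holds in $L_1$ once $nh^{3d}$ exceeds a power of $\log n$, and it fails if $nh^{3d}$ stays bounded. For bivariate data it holds at every interior point, which gives the limit distributions of the smoothed density and distribution function estimators.
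\end{abstract}

\section{Introduction}

Multivariate current status data arise when each of $d$ event times is checked once. Let $X_1,\ldots,X_n$ be hidden i.i.d.\ vectors with distribution $F$ and density $f$. Let $T_1,\ldots,T_n$ be i.i.d.\ vectors of observation times with density $q$, independent of the $X_i$. We see $T_i$ and the vector $\Delta_i$ with coordinates $\Delta_{ij}=1_{[X_{ij}\le T_{ij}]}$. Thus we only learn which of the $2^d$ orthants around $T_i$ contains $X_i$. The ages at infection of two partners who are each tested once are an example. One wants to estimate $f$, $F$ and quantities such as the correlations of the event times.

For $d=1$ the theory is well developed. The nonparametric maximum likelihood estimator (NPMLE) is efficient for smooth functionals, see Huang and Wellner (1995). Groeneboom, Jongbloed and Witte (2010) proved asymptotic normality of its kernel smoothed version. Van Es and Graafland (2017), building on Van Es (2011), reached the same asymptotic variance by optimally combining two inversion formulas. Their argument for inversion is that it carries over to several dimensions, where the smoothed NPMLE is hard to analyse. For $d=2$ and uniform $q$ the best combination of the four inversion formulas is due to Bene\v{s}ov\'a, Van Es and Tegelaar (2011).

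Much less is known about the NPMLE for $d\ge2$. Its consistency is treated in Song (2001) and Yu, Yu and Wong (2006), and Gao and Wellner (2013) bound its Hellinger rate. Wong and Yu (1999) obtain normality for finitely many possible observation times, and Wu and Zhang (2012) study a spline sieve instead. Groeneboom (2013) derives a limit law for the smoothed bivariate NPMLE from an asymptotic linear representation, which he assumes. We know of no published limit law for smooth functionals of the NPMLE when $T$ has a density. Nor is good behaviour to be taken for granted. The NPMLE can be inconsistent under bivariate right censoring (Tsai, Leurgans and Crowley (1986)) and for current status data with a continuous mark (Maathuis and Wellner (2008)).

Here we prove that in every dimension the NPMLE is efficient for smooth functionals, and that smoothing it reproduces the optimal inversion weights automatically. The univariate proofs, as in Geskus and Groeneboom (1999), solve a score equation at the estimator and approximate the solution between consecutive points of mass. In several dimensions these points have no usable order. We use instead the slack $H$ in the Fenchel conditions. This function is nonnegative, its integral under the true $F$ is at most $n^{-2/3}$ up to logarithms, and the essential remainder term is an integral of $H$. The score equation then has to be solved at the true $F$ only. Convexity in the direction of $F$ is also exploited by Van de Geer (2000, Chapter 11).

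Section \ref{results} gives the results for general $d$. Section \ref{bivariate} treats the bivariate estimator at a fixed point, and Section \ref{bandwidth} shows that our bandwidth condition is sharp up to logarithms. The longer proofs are collected in Section \ref{proofs}.

\section{Construction and results}\label{results}

Let $d\ge2$ and $D=\{1,\ldots,d\}$. Write $\partial_J=\prod_{j\in J}\partial_j$ and $\partial=\partial_D$. Let $\mathcal C_m$ be the space of functions on $[0,1]^d$ with continuous derivatives $\partial^\alpha$ for all $\alpha\in\{0,\ldots,m\}^d$. The largest supremum norm of these derivatives is denoted by $\|\cdot\|_{(m)}$.

\medskip\noindent{\bf Condition D}

The vectors $X$ and $T$ take values in $[0,1]^d$. Their densities $f$ and $q$ belong to $\mathcal C_1$ and are strictly positive on $[0,1]^d$.

\medskip\noindent{\bf Condition W}

The kernel $w$ is twice continuously differentiable on $\mathbb R$, vanishes outside $[-1,1]$ and has integral one.

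\medskip
We put $w_h(x)=h^{-d}\prod_jw(x_j/h)$. The law of $(T,\Delta)$ is $P$, the empirical measure is $P_n$, and $|\cdot|$ denotes the volume of a set or the total variation of a measure. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

\subsection{Inversion formulas and their optimal combination}

For $k\in\{0,1\}^d$ define
$$
Q(t,k)=\{x\in[0,1]^d:1_{[x_j\le t_j]}=k_j\ \mbox{for all } j\},\qquad p(t,k)=F(Q(t,k)),
$$
and $\sigma(k)=\prod_j(2k_j-1)$. The density of $(T,\Delta)$ is $g(t,k)=q(t)p(t,k)$. Hence there are $2^d$ inversion formulas
$$
f=\sigma(k)\,\partial\big(g(\cdot,k)/q\big).
$$
Kernel estimators of the functions $g(\cdot,k)$ turn these into asymptotically uncorrelated estimators of $f(x)$, with variances proportional to $p(x,k)/q(x)$. The best weights are therefore proportional to $1/p(x,k)$. With
$$
\tau^2(x)=\Big(q(x)\sum_k\frac1{p(x,k)}\Big)^{-1},
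$$
the leading stochastic term of the best combination and its analogue for the distribution function are
\begin{align*}
Z^f_{nh}(x)&=\tau^2(x)\,(P_n-P)\Big[\frac{\sigma(\Delta)}{p(x,\Delta)}\,(\partial w_h)(x-T)\Big],\\
Z^F_{nh}(x)&=\tau^2(x)\,(P_n-P)\Big[\frac{\sigma(\Delta)}{p(x,\Delta)}\,w_h(x-T)\Big].
\end{align*}
For $d=1$ the weights would be $1-F(x)$ and $F(x)$, as in Van Es and Graafland (2017). If $h\to0$, $nh^d\to\infty$ and $x_n\to x\in(0,1)^d$, Lyapunov's theorem gives
\begin{equation}\label{clt}
\begin{split}
\sqrt{nh^{3d}}\,Z^f_{nh}(x_n)&\convd N\Big(0,\tau^2(x)\Big(\int w'^2\Big)^d\Big),\\
\sqrt{nh^{d}}\,Z^F_{nh}(x_n)&\convd N\Big(0,\tau^2(x)\Big(\int w^2\Big)^d\Big).
\end{split}
\end{equation}

\subsection{The efficient influence function}

For $\psi\in\mathcal C_2$ define
\begin{equation}\label{N}
N_\psi(t)=\sum_{\alpha\in\{0,1,2\}^d}\sup\big\{|\partial^\alpha\psi(t')|:\ t'_j=t_j\mbox{ whenever }\alpha_j=2\big\}.
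\end{equation}
Clearly $N_\psi\lesssim\|\psi\|_{(2)}$. The first lemma solves the score equation, with bounds that hold up to the boundary.

\begin{lem}\label{score}
Assume Condition D. For every $\psi\in\mathcal C_2$ there is a signed measure $\gamma_\psi$ on $[0,1]^d$, with density $\gamma_\psi'$, such that $\theta_\psi(t,k)=\gamma_\psi(Q(t,k))/p(t,k)$ satisfies
\begin{equation}\label{adjoint}
{\rm E}\,(\theta_\psi(T,\Delta)\mid X=x)=\psi(x)\quad\mbox{for all }x\in[0,1]^d,
\end{equation}
and
\begin{equation}\label{regular}
|\gamma'_\psi(t)|+\sum_{J\subset D}|\partial_J\theta_\psi(t,k)|\lesssim N_\psi(t).
\end{equation}
\end{lem}

Note that ${\rm E}(\theta_\psi\mid T)=\gamma_\psi([0,1]^d)=P\theta_\psi$. By this and (\ref{adjoint}), $\theta_\psi-P\theta_\psi$ is a gradient of $F\mapsto\int\psi\,dF$, whether $q$ is known or not. It is also the score at $\varepsilon=0$ of the submodel $f+\varepsilon(\gamma_\psi'-fP\theta_\psi)$. So it is the efficient influence function.

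\subsection{Efficiency of the NPMLE}

Let $\hat F_n$ maximize $\sum_i\log F'(Q(T_i,\Delta_i))$ over all probability measures $F'$ on $[0,1]^d$. The maximizer is not unique, and any measurable choice is allowed.

\begin{thm}\label{efficient}
Assume Condition D. There is a constant $C$ such that, with probability tending to one, for all $\psi\in\mathcal C_2$ simultaneously,
$$
\Big|\int\psi\,d(\hat F_n-F)-(P_n-P)\theta_\psi\Big|\le n^{-2/3}(\log n)^C\|\psi\|_{(2)}.
$$
In particular
$$
\sqrt n\int\psi\,d(\hat F_n-F)\convd N\big(0,\var\theta_\psi(T,\Delta)\big),
$$
and $\int\psi\,d\hat F_n$ is a regular and efficient estimator of $\int\psi\,dF$.
\end{thm}

\begin{rem}{\rm
The theorem covers all mixed moments jointly, and so by the delta method the covariance and correlation matrices. For instance, if $d=2$ and $f=q=1$, the influence function of the covariance is $(k_1-t_1)(k_2-t_2)$ and the limit variance is $1/36$.}
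\end{rem}

\subsection{The smoothed NPMLE}

Let $\bar w(x)=\int_{-\infty}^xw$. The smoothed estimators are
$$
\hat f_{nh}(x)=\int w_h(x-t)\,d\hat F_n(t),\qquad
\hat F_{nh}(x)=\int\prod_j\bar w\Big(\frac{x_j-t_j}h\Big)\,d\hat F_n(t).
$$
Let $f_h$ and $F_h$ be the same integrals with respect to $F$. We compare with the inversion estimators through the standardized remainders
$$
R^f_{nh}=\sqrt{nh^{3d}}\,(\hat f_{nh}-f_h-Z^f_{nh}),\qquad
R^F_{nh}=\sqrt{nh^{d}}\,(\hat F_{nh}-F_h-Z^F_{nh}).
$$

\begin{thm}\label{smooth}
Assume Conditions D and W and let $h\to0$. There is a constant $C$ such that the following holds for $R_{nh}=R^f_{nh}$ and for $R_{nh}=R^F_{nh}$.

\noindent(i) If $nh^{3d}\ge(\log n)^C$, then $\int_K|R_{nh}(x)|\,dx\convp0$ for every compact $K\subset(0,1)^d$.

\noindent(ii) If $nh^{9d}\ge(\log n)^C$, then $R_{nh}(x)\convp0$ for every $x\in(0,1)^d$.
\end{thm}

\begin{rem}{\rm
In case (i) we have $\int_K{\rm E}\min(1,|R_{nh}|)\to0$. Hence there are deterministic sets $K_n\subset K$, with $|K\setminus K_n|\to0$, such that $\hat f_{nh}-f_h$ and $\hat F_{nh}-F_h$ obey (\ref{clt}) along all convergent sequences $x_n\in K_n$. For a density of smoothness $s$, bias and variance are balanced at $h\asymp n^{-1/(2s+3d)}$. Part (i) covers this choice for all $s>0$, and part (ii) for $s>3d$.}
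\end{rem}

\section{The bivariate estimator at a fixed point}\label{bivariate}

In two dimensions there are no exceptional points.

\begin{thm}\label{fixed}
Let $d=2$ and $x\in(0,1)^2$, and assume Conditions D and W. There is a constant $C$ such that $R^f_{nh}(x)\convp0$ and $R^F_{nh}(x)\convp0$ whenever $h\to0$ and $nh^6\ge(\log n)^C$.

In particular, if $w$ is symmetric, $f$ is twice continuously differentiable near $x$ and $h=cn^{-1/10}$, then
$$
n^{1/5}(\hat f_{nh}(x)-f(x))\convd N\Big(\frac{c^2}2(\partial_1^2f+\partial_2^2f)(x)\int v^2w(v)\,dv,\ \frac{\tau^2(x)}{c^6}\Big(\int w'^2\Big)^2\Big).
$$
\end{thm}

\begin{rem}{\rm
For uniform $q$ this is the limit law of the optimally weighted estimator of Bene\v{s}ov\'a et al.\ (2011). The smoothed NPMLE attains it without estimated weights. It needs no estimate of $q$, its asymptotic bias does not involve $q$, and it is a probability density if $w\ge0$. For $d\ge3$ we have not excluded exceptional points at bandwidths between the two ranges of Theorem \ref{smooth}.}
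\end{rem}

\section{The bandwidth condition}\label{bandwidth}

We have not optimized the powers of $\log n$. The power of $h$ in Theorems \ref{smooth}(i) and \ref{fixed} cannot be improved.

\begin{thm}\label{sharp}
Assume Conditions D and W with $w\ge0$. Let $nh^d\to\infty$ and $nh^{3d}=O(1)$. Then, for either remainder and every closed cube $K\subset(0,1)^d$ of positive volume, $\int_K{\rm E}\min(1,|R_{nh}|)$ does not tend to zero.
\end{thm}

\noindent{\bf Proof}\\
Suppose that it does. By averaging over $x$ we find, along a subsequence, points $x_n\to x$ with $R_{nh}(x_n+3hk)\convp0$ for all $k\in\{0,1\}^d$.

For the density, $\sqrt{nh^{3d}}\hat f_{nh}(x_n)$ is then the sum of a bounded deterministic term and a variable with a nondegenerate normal limit. This contradicts $\hat f_{nh}\ge0$.

For the distribution function consider $\sqrt{nh^d}\sum_k\sigma(k)\hat F_{nh}(x_n+3hk)$. It is a multiple of the mass of a cube, so it is nonnegative. The contribution of $F_h$ is $O(\sqrt{nh^{3d}})=O(1)$. The contribution of $Z^F_{nh}$ has a nondegenerate normal limit, because the $2^d$ kernels have disjoint supports. This is again a contradiction.\hfill$\Box$

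\begin{rem}{\rm
The representation assumed by Groeneboom (2013), formula (3.8) of the arXiv version, amounts to $R^F_{nh}(x)\convp0$ for $d=2$ and $h\asymp n^{-1/6}$. By Theorem \ref{sharp} and dominated convergence it cannot hold throughout an open set. By Theorem \ref{fixed} it holds at every interior point when $h$ is larger by a power of $\log n$. We do not decide whether his conjectured marginal limit law survives at $h\asymp n^{-1/6}$.}
\end{rem}

\section{Proofs}\label{proofs}

Put $\delta=n^{-1/3}$ and $L=\log n$. We write $a\lp b$ if $a\le L^Cb$ for large $n$. Constants $c,C>0$ may change from line to line. They depend only on $d,f,q,w$ and on fixed compact subsets of the open cube. Random bounds are asserted on events whose probability tends to one. The Lebesgue average over $B$ is $\av_B$. We use
$$
\nu=\hat F_n-F,\qquad \hat p(t,k)=\hat F_n(Q(t,k)),\qquad e=\hat p-p,
$$
and
$$
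H(x)=1-P_n\big[1_{[x\in Q(T,\Delta)]}/\hat p\big].
$$
Differentiating the log likelihood towards a point mass gives $H\ge0$. Since $\int H\,d\hat F_n=0$, the function $H$ vanishes $\hat F_n$-almost everywhere. For a signed measure $\gamma$ we have
\begin{equation}\label{dual}
\int H\,d\gamma=\gamma([0,1]^d)-P_n[\gamma(Q)/\hat p].
\end{equation}

\subsection{Proof of Lemma \ref{score}}\label{scoreproof}

Let $U$ be the law of $(T,\Delta)$ for $f=q=1$. It is a product over the pairs $(t_j,k_j)$. Let $E_j$ integrate out the $j$th pair, and put
$$
\nabla_jg=g|_{k_j=1}-g|_{k_j=0},\qquad\chi_j=k_j-t_j,\qquad\Pi_j=E_j+\chi_j\nabla_j.
$$
A function of one pair is an orthogonal sum $b(t_j)+c(t_j)\chi_j$, and $\Pi_j$ replaces $b$ by $\int b$. So $\Pi_j$ is an orthogonal projection in $L_2(U)$. A subscript $J$ denotes the product over $j\in J$. The range of $\Pi=\Pi_D$ consists of the functions
$$
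y=\sum_Jc_J(t_J)\chi_J,\qquad\mbox{where }c_J=E_{J^c}\nabla_Jy.
$$

For bounded $g$ let $g^*(x)=\int g(t,(1_{[x_j\le t_j]})_j)\,dt$. The description of $\Pi_j$ shows that $(\Pi g)^*=g^*$. In one variable $\psi(x)=\int\psi-\int\psi'(t)(1_{[x\le t]}-t)\,dt$. Applying this in each variable we see that
$$
y^0=\sum_J(-1)^{|J|}\chi_J\int\partial_J\psi(t)\,dt_{J^c}
$$
satisfies $(y^0)^*=\psi$.

Let $\bar f=p/|Q|$ be the average of $f$ over $Q$, and $\rho=q/\bar f$. Rescaling $Q$ to the unit cube shows that $\bar f(\cdot,k)\in\mathcal C_1$. So $\rho(\cdot,k)$ is in $\mathcal C_1$ and bounded away from zero. The operator $y\mapsto\Pi(\rho y)$ is therefore coercive on the range of $\Pi$ and has a bounded inverse there. Let $y$ solve $\Pi(\rho y)=y^0$.

We prove regularity of $Y_J=\nabla_Jy$, regarded as a function of $t_J$ with values in the range of $\Pi_{J^c}$ in $L_2(U_{J^c})$. We have $\nabla_j\Pi_j=\nabla_j$ and $y=\sum_{J'\subset J}\chi_{J'}E_{J\setminus J'}Y_{J'}$. Applying $\nabla_J$ to the equation for $y$ thus gives, for almost all $t_J$,
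\begin{equation}\label{recursion}
\Pi_{J^c}\big[\nabla_J(\rho\chi_J)\,Y_J\big]
=\nabla_Jy^0-\sum_{J'\subsetneq J}\Pi_{J^c}\big[\nabla_J(\rho\chi_{J'})\,E_{J\setminus J'}Y_{J'}\big].
\end{equation}
Here $\nabla_J(\rho\chi_J)=\sum_{k_J}\rho|\chi_J|$ is a convex combination of values of $\rho$. So the operator on the left is coercive, uniformly in $t_J\in[0,1]^J$. It has norm continuous derivatives $\partial_S$, $S\subset J$, and hence so has its inverse.

Let $N_J(t_J)$ be the part of the sum (\ref{N}) with $\{j:\alpha_j=2\}\subset J$. For $S\subset J$ the $L_2(U_{J^c})$ norm of $\partial_S\nabla_Jy^0$ is $\lesssim N_J(t_J)$. By induction on $|J|$, (\ref{recursion}) shows that $Y_J$ has a version with continuous derivatives $\partial_SY_J$ of norm $\lesssim N_J(t_J)$. Therefore $|\partial_Sc_J(t_J)|\lesssim N_\psi(t)$.

Now define
$$
\gamma'_\psi(t)=\sum_J\partial_J\Big(c_J(t_J)\prod_{j\in J}t_j(1-t_j)\Big).
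$$
Integration over $Q(t,k)$ gives $\gamma_\psi(Q)=|Q|y$, so $\theta_\psi=y/\bar f$. This proves (\ref{regular}). Finally $(q\theta_\psi)^*=(\rho y)^*=(y^0)^*=\psi$, which is (\ref{adjoint}).\hfill$\Box$

\subsection{Two preliminary lemmas}

For a function $g$ on a half-open box $W=\prod_j[a_j,b_j)$, let $\|g\|_W$ be the infimum of $|\gamma|$ over the signed measures with $g(t)=\gamma((-\infty,t])$ on $W$. For right continuous $g$ this is equivalent to the supremum norm plus the Hardy--Krause variation, see Aistleitner and Dick (2015). We have
\begin{equation}\label{algebra}
\|g_1g_2\|_W\le\|g_1\|_W\|g_2\|_W,\qquad
\|g\|_{[0,1)^d}\lesssim\sum_J\int|\partial_Jg|\quad(g\in\mathcal C_1).
\end{equation}
For the first inequality take the image of $\gamma_1\otimes\gamma_2$ under the coordinatewise maximum. The second follows from the fundamental theorem of calculus in each variable.

For given $k$, partition the $j$th axis into the intervals $[2^{-i-1},2^{-i})$ if $k_j=1$, and $[1-2^{-i},1-2^{-i-1})$ if $k_j=0$, where $i\ge0$. If $W$ is a product of such intervals, with indices $i_1,\ldots,i_d$, we call $W\times\{k\}$ a cell. On a cell $p\asymp|W|$. Also $\|1/p\|_W\lesssim1/|W|$, by rescaling and (\ref{algebra}).

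The proof of the next lemma uses the Haar truncation familiar from small ball estimates for the Brownian sheet, see Bass (1988).

\begin{lem}\label{noise}
Simultaneously for all cells with $|W|\ge\delta$ and all functions $g$,
$$
|(P_n-P)(g1_{W\times\{k\}})|\lp\delta\int_W|g|\,dt+\delta^2|W|\,\|g\|_W.
$$
\end{lem}

\noindent{\bf Proof}\\
There are $O(L^d)$ such cells. Fix one, put $m=|W|$, and rescale $W$ to the unit cube. Let $\alpha(g)=(P_n-P)(g1_{W\times\{k\}})$. After rescaling, $P$ has density $\lesssim m^2$ on the cell. Bernstein's inequality gives
\begin{equation}\label{bernstein}
|\alpha(g)|\lp mn^{-1/2}\|g\|_2+n^{-1}\|g\|_\infty
\end{equation}
simultaneously for any fixed family of polynomially many functions.

Consider the tensor Haar functions $\varphi$, normalized to have modulus one on their supports $R_\varphi$. Let $g^\delta$ be the projection of $g$ on those with $|R_\varphi|\ge\delta$. For these (\ref{bernstein}) gives $|\alpha(\varphi)|\lp m(|R_\varphi|/n)^{1/2}\le m\delta|R_\varphi|$. Each point lies in $O(L^d)$ of their supports. Hence $|\alpha(g^\delta)|\lp m\delta\|g\|_1$, which is the first term of the bound.

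The function $g$ is a signed mixture of the indicators $g_z=1_{[z,1]}$. So it remains to show that $\sup_z|\alpha(g_z-g_z^\delta)|\lp m\delta^2$. At each vector of levels, $g_z$ has at most one nonzero Haar coefficient, of modulus at most one. Therefore $\|g_z-g_z^\delta\|_\infty\lp1$ and $\|g_z-g_z^\delta\|_2^2\lp\delta$. Since $n^{-1}\le m\delta^2$, (\ref{bernstein}) gives the claim for $z$ in a grid of mesh $n^{-2}$. Rounding $z$ to this grid changes $g_z^\delta$ uniformly by $\lp n^{-2}/\delta$. It changes $g_z$ only on $d$ grid slabs, and these have $P$- and $P_n$-measure $\lp1/n$ by (\ref{bernstein}).\hfill$\Box$

\medskip
We use Theorem 3.1 of Gao and Wellner (2013). It states that, if $f$ and $q$ are bounded and bounded away from zero on $[0,1]^d$, then the Hellinger distance between $q\hat p$ and $qp$ is $O_P(n^{-1/3}L^{(5d-4)/6})$. Thus
\begin{equation}\label{hellinger}
\sum_k\int e^2\,dt\le4\sum_k\int(\sqrt{\hat p}-\sqrt p)^2\,dt\lp\delta^2.
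\end{equation}

\begin{lem}\label{global}
There is an $\eta=L^C\delta$ such that the union $G$ of the cells with $|W|\ge\eta$ has the following properties. On these cells $\hat p\asymp p$ and $\|\hat p\|_W\lesssim|W|$. Moreover
\begin{equation}\label{slack}
P[(e/p)^21_G]+\int H\,dF+P_n[(p/\hat p)1_{G^c}]\lp\delta^2,
\end{equation}
and for all functions $\theta$
\begin{equation}\label{linear}
|P_n[\theta e/\hat p]-P[\theta e/p]|\lp\delta^2\max_k\|\theta(\cdot,k)\|_{[0,1)^d}.
\end{equation}
\end{lem}

\noindent{\bf Proof}\\
Take $\eta/\delta$ to be a sufficiently large power of $L$. By (\ref{hellinger}), every cell of volume $\gtrsim\eta$ then has an interior point at which $p/4\le\hat p\le4p$.

Consider a cell in $G$. Each of its orthants contains all orthants of the cell with indices $i_j+1$. This gives $\hat p\gtrsim|W|$. Its orthants lie in a closed orthant $\bar Q$ with sides $2^{-i_j}$. By halving the sides of length one, cover $\bar Q$ by at most $2^d$ closed orthants with dyadic sides at most $1/2$. Each of these is contained in the orthants at the interior points of some cell of volume $\asymp|W|$. Hence $\hat F_n(\bar Q)\lesssim|W|$ and $\hat p\le\|\hat p\|_W\le2^d\hat F_n(\bar Q)\lesssim|W|$.

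It follows that $\|e/p\|_W\lesssim1$. By (\ref{hellinger}) we get $P[(e/p)^21_G]\lp\delta^2$, and by Cauchy--Schwarz $\int_W|e/p|\,dt\lp\delta$. Lemma \ref{noise} now gives
\begin{equation}\label{cross}
|(P_n-P)[\theta(e/p)1_G]|\lp\delta^2\quad\mbox{if $\|\theta\|_W\lesssim1$ on all cells in $G$.}
\end{equation}
The choice $\theta=e/p$ shows that $P_n[(e/p)^21_G]\lp\delta^2$. Further $P(G^c)\lesssim\sum_{|W|<\eta}|W|^2\lp\delta^2$, so $P_n(G^c)\lp\delta^2$ by Markov's inequality. From $|e|\le3p+2(\sqrt{\hat p}-\sqrt p)^2$ we get $P[|e/p|1_{G^c}]\lp\delta^2$.

By (\ref{dual}) and the inequality $p/\hat p\ge1-e/p$,
$$
\int H\,dF+P_n[(p/\hat p)1_{G^c}]=1-P_n[(p/\hat p)1_G]\le P_n(G^c)+P_n[(e/p)1_G].
$$
This is $\lp\delta^2$ by (\ref{cross}) and $P[e/p]=0$. Both terms on the left are nonnegative, and (\ref{slack}) follows. Finally, the difference in (\ref{linear}) equals
$$
(P_n-P)\Big[\theta\frac ep1_G\Big]-P_n\Big[\theta\frac{e^2}{p\hat p}1_G\Big]
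+P_n\Big[\theta\Big(1-\frac p{\hat p}\Big)1_{G^c}\Big]-P\Big[\theta\frac ep1_{G^c}\Big],
$$
and each of these terms is covered by the bounds above.\hfill$\Box$

\subsection{Proof of Theorem \ref{efficient}}

By (\ref{adjoint}) we have $\int\psi\,d\nu=P[\theta_\psi e/p]$. By (\ref{dual}),
$$
\int H\,d\gamma_\psi=P\theta_\psi-P_n[\theta_\psi p/\hat p]=-(P_n-P)\theta_\psi+P_n[\theta_\psi e/\hat p].
$$
Combining these identities with (\ref{linear}), (\ref{algebra}), (\ref{regular}) and $H\ge0$ we obtain, for all $\psi\in\mathcal C_2$ simultaneously,
\begin{equation}\label{master}
\Big|\int\psi\,d\nu-(P_n-P)\theta_\psi\Big|\lp\int N_\psi(t)\,(H(t)+\delta^2)\,dt.
\end{equation}
Since $f$ is bounded away from zero, (\ref{slack}) gives $\int H\,dt\lp\delta^2$. This proves the expansion. An estimator that is asymptotically linear with the efficient influence function is regular and efficient, see Van der Vaart (1998, Lemma 25.23).\hfill$\Box$

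\subsection{Proof of Theorem \ref{smooth}}

Let $\psi_x(t)=\prod_j\Psi((x_j-t_j)/h)$, with $\Psi=\bar w$ for the distribution function and $\Psi=w$ for the density. Then $\int\psi_x\,d\hat F_n$ equals $\hat F_{nh}(x)$ or $h^d\hat f_{nh}(x)$, respectively. For $x$ in a compact subset of $(0,1)^d$ and small $h$ define
$$
\theta^1(t,k)=(-1)^d\,\partial\psi_x(t)\,\sigma(k)\,\tau^2(t)/p(t,k).
$$
In the notation of Section \ref{scoreproof}, $y^1=\bar f\theta^1$ has the form $c(t)\chi_D$, and $\nabla_D(\rho y^1)=\nabla_Dy^0$. So the coefficient of $\chi_D$ in $y^0-\Pi(\rho y^1)$ vanishes. For $J\ne D$ the coefficient of $\chi_J$ is $O(h^{-|J|})$, and it vanishes unless $|t_j-x_j|\le h$ for all $j\in J$. By coercivity,
$$
P(\theta_{\psi_x}-\theta^1)^2\lesssim h^{1-d}.
$$
This bound remains true if $\tau^2/p$ is evaluated at $x$ instead of $t$ in $\theta^1$. Hence in both cases
$$
R_{nh}(x)=\sqrt{nh^d}\Big(\int\psi_x\,d\nu-(P_n-P)\theta_{\psi_x}\Big)+R'_{nh}(x),\qquad{\rm E}\,R'_{nh}(x)^2\lesssim h.
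$$
We have $N_{\psi_x}(t)\lesssim h^{-d}\prod_j(1+h^{-1}1_{[|t_j-x_j|\le h]})$. So (\ref{master}) gives
\begin{equation}\label{remainder}
|R_{nh}(x)-R'_{nh}(x)|\lp(nh^{3d})^{-1/6}\int\prod_j\big(1+h^{-1}1_{[|t_j-x_j|\le h]}\big)\Big(1+\frac{H(t)}{\delta^2}\Big)dt.
\end{equation}
The product has integral at most $3^d$ over $x$, which proves (i). It is bounded by $(2/h)^d$, so the right side is also $\lp(nh^{9d})^{-1/6}$. This proves (ii).\hfill$\Box$

\subsection{Proof of Theorem \ref{fixed}}

From now on $d=2$ and $u(t)=\nu([0,t])$. We have to show that the integral of $H$ does not concentrate near a line or a point.

\begin{lem}\label{strips}
Let $0<\omega<1/2$. For all intervals $I\subset[\omega,1-\omega]$ and all $s\in[\omega,1-\omega]$,
$$
\int_{I\times[0,1]}H\lp\delta^2(|I|+\delta),\qquad\int_\omega^{1-\omega}u(s,t)^2\,dt\lp\delta^2,\qquad|u(s,1)|\lp\delta.
$$
The same holds with the coordinates interchanged.
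\end{lem}

\begin{lem}\label{boxes}
Let $K\subset(0,1)^2$ be compact. For all boxes $B\subset K$ we have $\int_BH\lp\delta^2(|B|+\delta)$.
\end{lem}

By these lemmas and (\ref{slack}), the integral in (\ref{remainder}) is $\lp1$ if $h^2\ge\delta$. This proves the first statement. The second follows from (\ref{clt}) and a Taylor expansion of $f_h(x)$.\hfill$\Box$

\subsection{Proof of Lemma \ref{strips}}

We first show that $\|1/\hat p\|_W\lesssim1/|W|$ on the cells in $G$. Let $\Phi$ have bounded first and second derivatives, and let $g$ be the distribution function of $\gamma$. The mixed increment of $\Phi(g)$ over a rectangle $I_1\times I_2$ is
$$
\lesssim|\gamma|(I_1\times I_2)+|\gamma|(I_1\times\mathbb R)\,|\gamma|(\mathbb R\times I_2).
$$
Over a grid this sums to $O(|\gamma|+|\gamma|^2)$, and the variation along an edge is $O(|\gamma|)$. Now take $g=\hat p/|W|$, and $\Phi(z)=1/z$ on the range of $g$.

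For an interval $I=[a,b)$ let $A_I$ denote averaging over $I$, and $\Lambda_I$ linear interpolation between the values at $a$ and $b$. Direct inspection gives
\begin{equation}\label{switch}
1_I(x)\,\big((1-\Lambda_I)1_{[\cdot\le t]}\big)(x)=1_I(t)\,\big((1-A_I)1_{[x\le\cdot]}\big)(t).
\end{equation}
Let $I=I_r=[s-r,s+r)$, with $s\in[\omega/2,1-\omega/2]$ and $\delta\le r\le\omega/4$. The operators act on the first coordinate. Put $\bar e=A_Ie$, $\tilde e=e-\bar e$ and
$$
\mathcal E(r)=\sum_k\int_{I\times[\omega,1-\omega]}\tilde e^2\,dt,\qquad m(r)=r+\hat F_n(I\times[0,1]).
$$
By (\ref{switch}),
\begin{equation}\label{stripidentity}
\int_{I\times[0,1]}(1-\Lambda_I)H\,d\nu=-P_n[1_I(t_1)\,\tilde e/\hat p].
\end{equation}

We bound the right side from below. Let $G'$ be the set of $(t,k)$ with $t_1\in I$ whose cell has second side of length at least $8\eta/\omega$. Then $G'\subset G$. Let $G''$ be the rest of $\{t_1\in I\}$. Bernstein's inequality, applied to a grid of intervals of length $\delta$, gives $P_n(G'')\lp\delta^2r$ uniformly in $I$. Since $|p-A_Ip|\lesssim rp$ and $A_I\hat p\ge0$, we have $\tilde e/\hat p\le1+Crp/\hat p$. By Lemma \ref{global},
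$$
P_n[(\tilde e/\hat p)1_{G''}]\le L^C\delta^2r.
$$

Integrals over $G'$ below include the sum over $k$. Summing $\tilde e$ over $k_1$ gives zero, and $G'$ does not restrict $k_1$. Therefore $-P[(\tilde e/\hat p)1_{G'}]=\int_{G'}q\tilde ee/\hat p$. On $G'$ we have
$$
\frac{qe}{\hat p}=\frac{q(s,t_2)\,\bar e}{A_I\hat p}+\frac{q\,A_Ip}{\hat p\,A_I\hat p}\,\tilde e+O\Big(\frac{r|\bar e|}p\Big).
$$
The first term is constant in $t_1$, so it is orthogonal to $\tilde e$. Jensen's inequality and (\ref{slack}) give $\int_{G'}\bar e^2/p\lp\delta^2$. Hence
$$
-P[(\tilde e/\hat p)1_{G'}]\ge c\int_{G'}\tilde e^2/p-L^C\delta^2r^2.
$$
By (\ref{switch}), $1_I\tilde e$ depends only on $\nu$ restricted to the strip, and $\|1_I\tilde e\|_W\lesssim m(r)$. Lemma \ref{noise} and $\int_{G'}1/p\lp r$ give
$$
|(P_n-P)[(\tilde e/\hat p)1_{G'}]|\lp\delta\Big(r\int_{G'}\tilde e^2/p\Big)^{1/2}+\delta^2m(r).
$$
Altogether (\ref{stripidentity}) is at least $c\,\mathcal E(r)-L^C\delta^2m(r)$.

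For an upper bound let $\bar H(x_1)=\int H(x)f(x)\,dx_2$ and $a(r)=\av_{I_r}\bar H$. Recall that $H$ vanishes $\hat F_n$-almost everywhere, $\Lambda_IH\ge0$, and $f$ is Lipschitz and positive. So for almost all $r$ the left side of (\ref{stripidentity}) is at most
$$
(1+Cr)\,r\big(\bar H(s-r)+\bar H(s+r)\big)-2ra(r)=2r^2\,\frac d{dr}\big((1+Cr)a(r)\big).
$$

Bound the marginal $\hat F_n$-mass of $I_r$ by that of an interval with one endpoint in each component of $I_{2r}\setminus I_r$, and average over the endpoints. Since $u(t_1,1)=\sum_{k_2}e(t,(1,k_2))$, this gives $m(r)\lesssim r+(\mathcal E(2r)/r)^{1/2}$. Put $r_*=\omega/8$. For $\delta\le r\le r_*$ the two bounds on (\ref{stripidentity}) and Young's inequality yield
$$
\frac d{dr}\big((1+Cr)a(r)\big)\ge\frac{c\,\mathcal E(r)}{r^2}-\frac{c\,\mathcal E(2r)}{4r^2}-L^C\Big(\frac{\delta^2}r+\frac{\delta^4}{r^3}\Big).
$$
The function $\mathcal E$ is nondecreasing, and $a(r_*)+\mathcal E(2r_*)\lp\delta^2$ by (\ref{hellinger}) and (\ref{slack}). Integration from $r$ to $r_*$ gives
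$$
a(r)+\int_r^{r_*}\mathcal E(z)z^{-2}\,dz\lp\delta^2.
$$
This proves the first claim, and it shows that $\mathcal E(r)\lp\delta^2r$.

Consequently $A_{I_r}e-A_{I_{2r}}e$ has norm $\lp\delta$ in $L_2[\omega,1-\omega]$. Sum over dyadic $r$ and use (\ref{hellinger}) at the largest scale. Then $A_{I_\delta}e$ also has norm $\lp\delta$. For $k_1=1$ the function $\hat p$ increases in $t_1$. So $e((s,t_2),k)$ lies, up to $O(\delta)$, between its averages over $[s-2\delta,s)$ and $[s,s+2\delta)$. Its norm in $L_2[\omega,1-\omega]$ is therefore $\lp\delta$. Taking $k_2=1$ gives the second claim, and summing over $k_2$ gives the third.\hfill$\Box$

\subsection{Proof of Lemma \ref{boxes}}

We use an induction over scales, in the spirit of the energy equidistribution argument of Alberti, Choksi and Otto (2009). Dimension two is essential in Step 4, where $H\ge0$ is tested against a product of two local marginals of $\hat F_n$.

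\medskip\noindent{\em Step 1. An inequality for one box.}
Choose $\Omega=[\omega,1-\omega]^2$ with $K$ in its interior. By the bounds on the marginals in Lemma \ref{strips}, on $\Omega$ we have
\begin{equation}\label{modulus}
|\sigma(k)e(t,k)-u(t)|\lp\delta,\qquad|u(t)-u(t')|\lp\delta+|t-t'|.
\end{equation}
Together with the $L_2$ bound along lines this gives $|u|^3\lp\delta^2$, and so $e^2\lp\delta$.

Let $\pi$ be a signed measure on $\Omega$ with both marginals zero and with distribution function $g$. Then $\pi(Q(t,k))=\sigma(k)g(t)$, so $\int H\,d\pi=-P_n[\sigma g/\hat p]$. Also $-P[\sigma g/\hat p]=\int gq\sum_k\sigma e/\hat p$. By Lemma \ref{noise} and (\ref{modulus}),
\begin{equation}\label{test}
\Big|\int H\,d\pi-\int gu\,\tau^{-2}\,dt\Big|\lp\delta\int|g|\,dt+\delta^2|\pi|.
\end{equation}

Let $B=I_1\times I_2\subset\Omega$. Let $A_j$ and $\Lambda_j$ be the operators of $I_j$ acting on the $j$th coordinate, and put $\tilde u_B=(1-A_1)(1-A_2)u$. This is the residual of $u$ after projection on the additive functions in $L_2(B)$. In particular $\int_B\tilde u_B^2$ is nondecreasing in $B$.

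Define $\pi$ by $\int\varphi\,d\pi=\int_B(1-\Lambda_1)(1-\Lambda_2)\varphi\,d\nu$. By (\ref{switch}) its distribution function is $1_B\tilde u_B$. Write $u=\tilde u_B+A_1u+(1-A_1)A_2u$. Since $\tau^{-2}$ is Lipschitz on $\Omega$, orthogonality gives
$$
\int_B\tilde u_Bu\,\tau^{-2}\ge c\int_B\tilde u_B^2-C(|I_1|+|I_2|)^2\int_Bu^2.
$$
By Lemma \ref{strips}, $\int_Bu^2\lp\delta^2\min_j|I_j|$. So (\ref{test}) yields
\begin{equation}\label{onebox}
\int_B(1-\Lambda_1)(1-\Lambda_2)H\,d\nu\ge c\int_B\tilde u_B^2-L^C\delta^2\big(|B|+|\nu|(B)\big).
\end{equation}

\medskip\noindent{\em Step 2. The induction hypothesis.}
Put $r_0=L^{-2}$, $M=\lceil L^{C_0}\rceil$ and $\varepsilon=M^{-18}$. The large constant $C_0$ is fixed at the end of the proof, and until then no implicit constant depends on it. Suppose that $v\le1$, that $\varepsilon v^2\ge M\delta^2$, and that for a square $\Omega'\subset\Omega$
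\begin{equation}\label{hypothesis}
\int_B(H+u^2)\le\varepsilon v^2(|B|+v)\quad\mbox{for all boxes }B\subset\Omega'.
\end{equation}
Let $\Omega''$ be $\Omega'$ with a margin of width $5r_0$ removed. We will show that
\begin{equation}\label{goal}
\av_{B_0}(H+u^2)\lp\varepsilon v^2/M\quad\mbox{for all boxes $B_0\subset\Omega''$ with $|B_0|\ge v$.}
\end{equation}

Put $b=\varepsilon^{1/3}v=M^{-6}v$, so that $\delta\le b\le r_0^2$. For boxes $R\subset\Omega'$ of area $\asymp b$, (\ref{hypothesis}) gives $\av_R|u|\lesssim b$. If the concentric tripled box lies in $\Omega'$, it follows that $|\nu|(R)\lesssim b$. To see this, enclose $R$ in a rectangle with vertices in the four corner ninths of the tripled box, and average over the vertices.

Let $x\in\Omega'$ have distance at least $3r_0$ from the boundary. Let $A_j^i$ average the $j$th coordinate over the interval with centre $x_j$ and radius $2^{-i}r_0$. Choose $N\lesssim L$ with $2^{-N}r_0^2\asymp b$. At the point $x$,
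$$
u=(1-A_1^N)u+A_1^0u+\sum_{i=1}^N(A_1^i-A_1^{i-1})A_2^{N-i}u+\sum_{i=1}^N(A_1^i-A_1^{i-1})(1-A_2^{N-i})u.
$$
The first two terms are $\lp b$ by (\ref{modulus}) and Lemma \ref{strips}. The first sum consists of averages of $u$ over boxes of area $\asymp b$. The second consists of averages of $\pm\nu(R)$ over rectangles $R$ inside such boxes. So $|u(x)|\lp b$. For every rectangle $R\subset\Omega'$ at distance more than $3r_0$ from the boundary we conclude that
\begin{equation}\label{rectangles}
|\nu(R)|\lp b.
\end{equation}

\medskip\noindent{\em Step 3. Averaging over boxes.}
Place the origin at the centre of $B_0$, and let $s_1,s_2$ be its half-sides. Note that $2s_j\ge v\ge\delta$. If some $s_j>r_0/4$, then (\ref{goal}) follows from Lemma \ref{strips}. Otherwise, after enlarging the sides by at most a factor two, we may assume that $r_0=2^{N_j}s_j$ with integers $N_j\ge2$.

Let $B(r)$ be the centred box with half-sides $r_j\in[s_j,r_0]$. By (\ref{rectangles}), $|\nu|(B(r))\lesssim|B(r)|$. We integrate (\ref{onebox}) for $B(r)$ against $\prod_jdr_j/(2r_j^2)$. To state the result, define on $[-r_0,r_0]$
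$$
\varrho_j(x)=\max(|x|,s_j),\qquad\phi_j=\frac1{2\varrho_j}-\frac1{2r_0},\qquad\xi_j(x)=\frac{1_{[|x|>s_j]}}{2|x|},
$$
and let $\kappa(x,\cdot)$ be the probability density
$$
\kappa(x,y)=\frac{|x|+y\,{\rm sgn}\,x}{2x^2}\,1_{[|y|\le|x|]}.
$$
In the rest of the proof integrals run over $[-r_0,r_0]$ in each variable. For a measure $\mu$ put
\begin{align*}
\Phi_1(\mu)&=\iint\xi_1(x_1)\kappa(x_1,y_1)\phi_2(y_2)H(x_1,y_2)\,dx_1\,\mu(dy),\\
\Phi_{12}(\mu)&=\iint\xi_1(x_1)\xi_2(x_2)\kappa(x_1,y_1)\kappa(x_2,y_2)H(x)\,dx\,\mu(dy),
\end{align*}
and define $\Phi_2$ symmetrically. Let $\mathcal J$ be the integral of $\int_{B(r)}\tilde u_{B(r)}^2$ against the same measure in $r$. We obtain
\begin{equation}\label{averaged}
c\mathcal J-L^C\delta^2\le-\int\phi_1\phi_2H\,dF+\sum_{j=1}^2\big(\Phi_j(F)-\Phi_j(\hat F_n)\big)+\Phi_{12}(\nu).
\end{equation}

Dyadic summation of (\ref{hypothesis}) and of Lemma \ref{strips} gives
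\begin{equation}\label{weighted}
\int\frac H{\varrho_1\varrho_2}\lp\varepsilon v^2,\qquad\int\frac H{\varrho_1}+\int\frac H{\varrho_2}\lp\delta^2.
\end{equation}
By the second bound, we may replace $f$ by its value $f_0$ at the centre in the terms of (\ref{averaged}) that involve $F$ alone, at a cost $\lp\delta^2$. At the same cost we may replace $\xi_j$ by $\phi_j1_{[|x_j|>s_j]}$ in $\Phi_j(F)$. Thus
\begin{equation}\label{upper}
\Phi_j(F)\le f_0\int_{|x_j|>s_j}\phi_1\phi_2H\,dx+L^C\delta^2.
\end{equation}
The function $\kappa(x,\cdot)$ is a mixture of indicators of intervals, with total weight $1/|x|$. So (\ref{rectangles}) and (\ref{weighted}) give $|\Phi_{12}(\nu)|\lp(b/v)\varepsilon v^2\le\varepsilon v^2/M$.

\medskip\noindent{\em Step 4. The product of the marginals.}
We claim that
\begin{equation}\label{lower}
\Phi_1(\hat F_n)+\Phi_2(\hat F_n)\ge f_0\int_{|x_1|>s_1,\,|x_2|>s_2}\phi_1\phi_2H\,dx-L^C\varepsilon v^2/M.
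\end{equation}
Split each interval $\pm[2^is_j,2^{i+1}s_j)$, $0\le i<N_j$, into $M$ equal parts. Let $S=S_1\times S_2$ be a product of two parts. Let $z_j$ be the endpoint of $S_j$ nearest to zero, and $r_j=|z_j|$. Then $|S_j|\asymp r_j/M$, and $\kappa(x_j,\cdot)\ge(1-2/M)\kappa(z_j,\cdot)$ for $x_j\in S_j$.

Let $\mu_2$ be the second marginal of $\kappa(z_1,y_1)\hat F_n(dy)$, restricted to $S_2$. Define $\mu_1$ symmetrically, and define $\mu_j^0$ in the same way from $F$. The measure $\mu_j^0$ has density $f_0(1+O(r_1+r_2))$. By (\ref{rectangles}), $\mu_j$ and $\mu_j^0$ differ on any interval by $\lp\beta|S_j|$, where
$$
\beta=\frac{Mb}{r_1r_2}\lesssim M^{-5}.
$$
Normalize them to probability measures $\pi_j$ and $\pi_j^0$. The distribution functions of these differ by $\lp\beta$. Since $\xi_j\ge\phi_j$ almost everywhere on $S_j$, the contribution of $S$ to the left side of (\ref{lower}) is at least
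\begin{equation}\label{contribution}
\Big(1-\frac CM-C(r_1+r_2)\Big)f_0|S|\,\inf_S(\phi_1\phi_2)\int H\,d(\pi_1^0\otimes\pi_2+\pi_1\otimes\pi_2^0).
\end{equation}
Now write
$$
\pi_1^0\otimes\pi_2+\pi_1\otimes\pi_2^0=\pi_1\otimes\pi_2+\pi_1^0\otimes\pi_2^0-(\pi_1-\pi_1^0)\otimes(\pi_2-\pi_2^0).
$$
The integral of $H$ under the first measure on the right is nonnegative. Under the second it is at least $(1-C(r_1+r_2))\av_SH$. The third has zero marginals. By (\ref{test}) and (\ref{hypothesis}), the integral of $H$ under it is in absolute value
$$
\lp\beta^2\int_S(|u|+\delta)+\delta^2\lesssim\beta^2r_1r_2\,\varepsilon^{1/2}v+\delta^2\lesssim M^2\varepsilon^{7/6}v^2+\delta^2\lesssim\varepsilon v^2/M.
$$
Sum (\ref{contribution}) over $S$. We have $\sum_S|S|\inf_S(\phi_1\phi_2)\lesssim L^2$, and the oscillation of $\phi_1\phi_2$ on $S$ is $\lesssim1/(M\varrho_1\varrho_2)$. The errors of relative size $1/M$ and $r_1+r_2$ are controlled by the first and second bound in (\ref{weighted}), respectively. This proves (\ref{lower}).

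\medskip\noindent{\em Step 5. Conclusion.}
Insert (\ref{upper}) and (\ref{lower}) in (\ref{averaged}). By inclusion and exclusion, the integrals of $\phi_1\phi_2H$ cancel outside $B_0$. On $B_0$ we have $\phi_j\ge1/(4s_j)$. Hence
$$
\av_{B_0}H+\mathcal J\lp\varepsilon v^2/M.
$$
By monotonicity of $\int_B\tilde u_B^2$, we have $\av_B\tilde u_B^2\lesssim\mathcal J$ for $B=B(2^is_1,2^ls_2)$ with $0\le i<N_1$ and $0\le l<N_2$. Let $\bar A_j^i$ average the $j$th coordinate over $[-2^is_j,2^is_j)$, and let $\bar A_j^{-1}$ be the identity. Then
$$
1-\bar A_j^{N_j-1}=\sum_{i=0}^{N_j-1}\bar A_j^{i-1}(1-\bar A_j^i).
$$
By Jensen's inequality, $(1-\bar A_1^{N_1-1})(1-\bar A_2^{N_2-1})u$ therefore has mean square $\lesssim L^4\mathcal J$ on $B_0$. By Lemma \ref{strips} it differs from $u$ by $\lp\delta$. This proves (\ref{goal}).

Now fix $C_0$ so large that the right side of (\ref{goal}), including its power of $L$, is at most $\varepsilon v^2/8$. If $v\le|\Omega''|$, every box in $\Omega''$ of area less than $v$ lies in a box in $\Omega''$ of area $v$. So (\ref{hypothesis}) holds with $v/2$ and $\Omega''$ in place of $v$ and $\Omega'$.

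By (\ref{hellinger}) and (\ref{slack}) the induction can be started at $\Omega'=\Omega$ and $v=|\Omega|/2$. It stops after $O(L)$ steps, when $\varepsilon v^2<M\delta^2$ and hence $v\lp\delta$. The total margin removed is $O(Lr_0)\to0$, so the last square contains $K$. For this square (\ref{hypothesis}) gives the lemma.\hfill$\Box$

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. {\em Acta Arith.} 167.
\item Alberti, G., Choksi, R. and Otto, F. (2009). Uniform energy distribution for an isoperimetric problem with long-range interactions. {\em J. Amer. Math. Soc.} 22.
\item Bass, R.F. (1988). Probability estimates for multiparameter Brownian processes. {\em Ann. Probab.} 16.
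\item Bene\v{s}ov\'a, M., Van Es, B. and Tegelaar, P. (2011). Bivariate uniform deconvolution. arXiv:1101.0935.
\item Gao, F. and Wellner, J.A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. {\em Electron. J. Stat.} 7. arXiv:1210.0807.
\item Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. {\em Ann. Statist.} 27.
\item Groeneboom, P. (2013). The bivariate current status model. {\em Electron. J. Stat.} 7. arXiv:1209.0542.
\item Groeneboom, P., Jongbloed, G. and Witte, B.I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. {\em Ann. Statist.} 38.
\item Huang, J. and Wellner, J.A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. {\em Statist. Neerlandica} 49.
\item Maathuis, M.H. and Wellner, J.A. (2008). Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. {\em Scand. J. Statist.} 35.
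\item Song, S. (2001). {\em Estimation with Bivariate Interval Censored Data.} PhD thesis, University of Washington.
\item Tsai, W.-Y., Leurgans, S. and Crowley, J. (1986). Nonparametric estimation of a bivariate survival function in the presence of censoring. {\em Ann. Statist.} 14.
\item Van de Geer, S. (2000). {\em Empirical Processes in M-Estimation.} Cambridge University Press.
\item Van der Vaart, A.W. (1998). {\em Asymptotic Statistics.} Cambridge University Press.
\item Van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. {\em Statist. Neerlandica} 65.
\item Van Es, B. and Graafland, C.E. (2017). Nonparametric kernel density estimation for univariate current status data. arXiv:1707.00544.
\item Wong, G.Y.C. and Yu, Q. (1999). Generalized MLE of a joint distribution function with multivariate interval-censored data. {\em J. Multivariate Anal.} 69.
\item Wu, Y. and Zhang, Y. (2012). Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data. {\em Ann. Statist.} 40.
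\item Yu, S., Yu, Q. and Wong, G.Y.C. (2006). Consistency of the generalized MLE of a joint distribution function with multivariate interval-censored data. {\em J. Multivariate Anal.} 97.
\end{list}

\end{document}
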